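# A Sampling Theorem for Dynamics Change Detection in On-Off Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monitor that takes snapshots of spectrum occupancy notices a change in the dynamics later than one that sees every transition. The loss can be computed for any given change, but a sensor must be dimensioned before the change is known. We ask how large the loss can be over all changes. Consider noise-free measurements of a Markov on-off model whose two rates sum to at most $s$, both before and after the change. We prove that measuring with period $\tau$ retains at least a fraction $2s\tau/(e^{2s\tau}-1)$ of the Kullback–Leibler rate, and that this bound is sharp. We then consider adaptive agents limited to $f$ measurements per unit time, also after the change, and determine their exact worst-case delay ratio against continuous observation, to first order as false alarms become rare. The ratio is $(e^{2s/f}-1)/(2s/f)$ above a critical frequency of about $1.255\,s$, and about $3.088\,s/f$ below it. Fixed schedules attain or approach it without knowing the post-change rates. For larger Markov models with a fixed transition graph and bounded exit rates, the ratio is finite exactly when the graph is minimally strongly connected, as in birth–death models. It is then at most $7/4$ times the two-state value, whatever the number of states.**

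***Index Terms*—Change point detection, sampled Markov chains, reverse data processing inequality, competitive ratio, dynamic spectrum access.**

## I. Introduction

Dynamic spectrum access relies on a model of how a channel alternates between idle and busy periods. When the traffic changes, the model must be replaced quickly, and every measurement spent on noticing this has a cost. Lindståhl, Proutiere and Johnsson [1] studied this problem for Markov on-off channels. They showed that even a *perfect knowledge agent*, which sees every transition, has a delay of at least $(d(0)+o(1))\log\gamma$ when its mean time to false alarm is $\gamma$. They call $d(0)$ the *characteristic delay*, and they tune measurement schedules numerically for each pair of pre- and post-change models.

In this paper, we ask how often one must measure to stay within a given factor of the characteristic delay, *whatever the change turns out to be*. It is not clear that any finite frequency suffices. A change may be arbitrarily small, or it may alter one rate by many orders of magnitude. Indeed, no finite frequency suffices for fully connected three-state models, even when all rates are bounded. For on-off models, however, the question has a closed-form answer.

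Our contributions are the following. All of them assume noise-free measurements and a bound on the rates before and after the change, and all statements about delay are to first order as $\gamma\to\infty$. (1) We find the sharp lower bound on the fraction of information that survives periodic measurement of an on-off model. (2) We deduce the exact worst-case delay ratio under a frequency budget that remains in force after the change. The converse covers adaptive agents that know both models. The matching agents use fixed schedules and know only the pre-change model and the rate bound. (3) We characterize the transition graphs for which the ratio is finite, and bound it independently of the number of states.

## II. Related work

We use the delay criterion of Lorden [2]. Lai [3] showed that, for dependent data, the first-order delay is governed by a Kullback–Leibler (KL) rate. Measurement costs for independent observations are treated in [4], [5], and controlled sensing with an unknown post-change parameter in [6]. The closest work is [1], from which we take the model and the function $d(\tau)$. These papers evaluate delay for a given statistical model. We bound the ratio of two such delays uniformly over models. Our passage from KL rates to delays uses the standard change-of-measure and mixture arguments of this literature.

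Liang and Liu [7] computed the Fisher information for the speed of an on-off channel with known utilization, as a function of the measurement interval. They showed that, when measurements are sparse, clustering them is better than spacing them evenly. At utilization $1/2$, their function is a rescaling of the function $g$ in Section IV. The constant $2x^*\approx1.594$ that maximizes it is also familiar from the inspection of exponential lifetimes [8]. Thus the local form of our extremal example and the idea of bursts are known. What we add is that this example is the worst one among changes of every size and direction.

Chazottes, Giardinà and Redig [9] showed that the KL rate of a sampled finite chain converges to the continuous-time rate, with an $O(\tau)$ error whose constant depends on the two chains. Sampling has also been studied for comparing a chain with its time reversal, and for reconstructing a generator [10], [11], [12]. We know of no earlier bound on the *relative* loss that is uniform over pairs of chains.

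## III. Preliminaries

**Problem formulation:** A continuous time Markov chain on a finite set $\mathcal S$ has generator $Q^\infty$ before an unknown time $\nu$, and generator $Q^0\ne Q^\infty$ afterwards. Both generators have positive rates exactly on the edges of a strongly connected directed graph $G=(\mathcal S,\mathcal E)$. We write $\mathbb P_\nu$ for the law of the system, and $\mathbb P_\infty$ when there is no change.

An agent sees the states $X_0,X_1,\dots$ at times $0=t_0<t_1<\cdots$, where $t_n\to\infty$. It chooses each interval $\tau_n=t_n-t_{n-1}$ from its history $\mathcal F_{n-1}$, which may include independent randomization. It raises an alarm at a stopping index $N$. Let $n_\nu$ be the last index with $t_n\le\nu$. As in [1], the worst-case delay and post-change measurement volume are

$$\overline{\mathbb E}[t_N]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(t_N-\nu)^+\mid\mathcal F_{n_\nu}],\qquad \overline{\mathbb E}[N]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(N-n_\nu)^+\mid\mathcal F_{n_\nu}].$$

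A family of agents indexed by $\gamma$ is *$f$-limited* if

$$\mathbb E_\infty[t_N]\ge\gamma\quad\text{and}\quad\overline{\mathbb E}[N]\le f\,\overline{\mathbb E}[t_N]+o(\log\gamma).\tag{1}$$

Our lower bounds need only (1). The agents we construct satisfy a stronger budget: every time window of length $T$ contains at most $fT+O(1)$ measurements. A budget on the pre-change frequency alone is a different constraint, since it lets an agent accelerate without limit once it suspects a change.

For a given pair of generators, we define

$$d_f=\inf\ \liminf_{\gamma\to\infty}\ \overline{\mathbb E}[t_N]/\log\gamma,$$

where the infimum is over all $f$-limited families. These families may depend on both generators.

**Information rates:** Let $p^0(\tau)=e^{\tau Q^0}$ and $p^\infty(\tau)=e^{\tau Q^\infty}$, and let $\pi^0$ be the stationary law of $Q^0$. The information per measurement at period $\tau$, and the corresponding delay coefficient, are

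$$I(\tau)=\sum_i\pi_i^0\,D\big(p_i^0(\tau)\,\|\,p_i^\infty(\tau)\big),\qquad d(\tau)=\frac{\tau}{I(\tau)}.$$

With $\phi(a,b)=a\log(a/b)-a+b$, the characteristic delay is given by

$$\frac1{d(0)}=\sum_{(i,j)\in\mathcal E}\pi_i^0\,\phi(Q_{ij}^0,Q_{ij}^\infty).$$

This sum is the KL rate of the fully observed chain, so data processing gives $d(\tau)\ge d(0)$. We seek inequalities in the opposite direction.

**On-off models:** Here $\mathcal S=\{0,1\}$, and $\lambda_i^\infty,\lambda_i^0$ are the rates of leaving state $i$. We call $\lambda_0+\lambda_1$ the *total rate* of a model, and we call the model *symmetric* if $\lambda_0=\lambda_1$. The transition probabilities are

$$p_{i,1-i}(\tau)=\frac{\lambda_i}{\lambda_0+\lambda_1}\big(1-e^{-(\lambda_0+\lambda_1)\tau}\big).\tag{2}$$

## IV. Fundamental Limits

The ratio $d(0)/d(\tau)$ depends on four rates. Our main result controls it through the total rates alone, using the decreasing function

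$$\eta(x)=\frac{2x}{e^{2x}-1}=e^{-x}\frac{x}{\sinh x}.$$

**Proposition 1.** *If the pre- and post-change on-off models both have total rate at most $s$, then for every $\tau>0$,*

$$\frac{d(0)}{d(\tau)}\ge\eta(s\tau).\tag{3}$$

*If both models are symmetric with total rate at least $s'$, then $d(0)/d(\tau)\le\eta(s'\tau)$. In particular, (3) is sharp for every $s$ and $\tau$.*

All proofs are in Appendix A. The proposition says that sampling does the most damage to a slight change of speed on a channel that is busy half of the time. Both total rates must be bounded: if either one tends to infinity in a symmetric pair, then $d(0)\to0$ while $I(\tau)$ stays bounded.

An agent need not measure periodically, and it may adapt to what it sees. To bound what this can achieve, let $g(x)=x\eta(x)$. This function is maximized at the positive root $x^*\approx0.7968$ of $x=1-e^{-2x}$, where $g(x^*)=2x^*(1-x^*)\approx0.3238$. Define

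$$\mathcal R(x)=\frac{x}{g(\min\{x,x^*\})}=\begin{cases}\dfrac{e^{2x}-1}{2x},&x\le x^*,\\[2mm] \dfrac{x}{g(x^*)}\approx3.088\,x,&x\ge x^*.\end{cases}\tag{4}$$

**Proposition 2.** *If both on-off models are symmetric with total rate at least $s'$, then $d_f\ge\mathcal R(s'/f)\,d(0)$ for every $f>0$.*

## V. Approaches to Detection with a Uniform Guarantee

We first match Proposition 2 with schedules that ignore the data. We then determine for which larger models such a guarantee exists.

### A. Burst measurement policies

Fix a spacing $\tau\le1/f$ and a burst length $k\ge2$. Divide time into frames of length $k/f$, and end each frame with $k$ measurements at spacing $\tau$:

$$t_{bk-l}=bk/f-l\tau,\qquad b\ge1,\quad0\le l<k.\tag{5}$$

For $\tau=1/f$ this is the periodic schedule. In general $n/f\le t_n\le(n+k)/f$, so a window of length $T$ holds at most $fT+k+1$ measurements.

To avoid using $Q^0$, fix a dense sequence $Q^{(1)},Q^{(2)},\dots$ of generators with graph $G$. Run a bank of CUSUM statistics

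$$S_n^{(m)}=\max_{1\le l\le n}\sum_{r=l}^n\log L_r^{(m)},\qquad L_r^{(m)}=\frac{p^{(m)}_{X_{r-1}X_r}(\tau_r)}{p^\infty_{X_{r-1}X_r}(\tau_r)},$$

and stop at

$$N=\min\{n:\ S_n^{(m)}\ge\log(2^mf\gamma)\text{ for some }m\le\log\gamma\}.\tag{6}$$

**Proposition 3.** *The agents (5)–(6) are $f$-limited. For every $Q^0$ with graph $G$ and $I(\tau)>0$,*

$$\limsup_{\gamma\to\infty}\frac{\overline{\mathbb E}[t_N]}{\log\gamma}\le\frac{k}{k-1}\cdot\frac{d(\tau)}{f\tau}.$$

*The factor $k/(k-1)$ may be omitted when $\tau=1/f$. Consequently, $d_f\le d(\tau)/(f\tau)$.*

Combining the three propositions answers our question for on-off models.

**Proposition 4.** *For all $s,f>0$,*

$$\sup\frac{d_f}{d(0)}=\mathcal R(s/f),$$

*where the supremum is over all pairs of distinct on-off models with total rates at most $s$. If $f\ge s/x^*$, the periodic schedule with rule (6) guarantees this ratio for every such pair. If $f<s/x^*$, bursts with spacing $x^*/s$ guarantee it up to the factor $k/(k-1)$.*

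In the worst case, then, neither adaptivity nor knowledge of the post-change rates helps. For example, $f\ge1.6\,s$ keeps the first-order delay within a factor 2 of perfect knowledge, and $f\ge10.7\,s$ keeps it within 10%.

### B. Models with more states

A sensor may report more than idle or busy, for instance the number of active users. Call an edge $(i,j)$ a *shortcut* if $G$ has a directed path from $i$ to $j$ that avoids this edge. The graphs without shortcuts are the minimally strongly connected ones. They include birth–death models, all trees with edges in both directions, and directed cycles.

**Proposition 5.** *Suppose $G$ has no shortcut, and every state has exit rate at most $\Lambda$ under both generators. Then for every $\tau>0$,*

$$d(0)\,\frac{I(\tau)}{\tau}\ge1-2\Lambda\tau-4(\Lambda\tau)^2.\tag{7}$$

The bound involves neither the number of states, nor the smallest rate, nor the mixing time. The coefficient 2 cannot be reduced, because symmetric on-off models approach $\eta(2\Lambda\tau)=1-2\Lambda\tau+O((\Lambda\tau)^2)$.

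Let $\mathcal R_G$ be the supremum of $d_f/d(0)$ over pairs of generators with graph $G$ and exit rates at most $\Lambda$. By Propositions 2 and 4, the two-state graph has $\mathcal R_G=\mathcal R(2\Lambda/f)$.

**Proposition 6.** *Let $\Lambda,f>0$ and $y=\Lambda/f$. If $G$ has a shortcut, then $\mathcal R_G=\infty$. Otherwise,*

$$\mathcal R_G\le\begin{cases}(1-2y-4y^2)^{-1},&y\le1/6,\\ 54y/5,&y\ge1/6.\end{cases}\tag{8}$$

*In the latter case, $\mathcal R_G/\mathcal R(2y)$ is at most $7/4$, and it is at most $1+O(y^2)$ as $y\to0$, uniformly in $G$.*

The reason for the dichotomy is as follows. One transition along a normally rare shortcut is strong evidence for a perfect knowledge agent. Between two snapshots, the same transition can be explained by the longer path.

## VI. Numerical Evaluation

We evaluate (2) on the two synthetic scenarios of [1]; no simulation is involved. In *Rate change*, $(\lambda_0,\lambda_1)$ moves from $(0.2,1)$ to $(0.6,3)$, so $s=3.6$. In *Add user*, it moves from $(1,1)$ to $(2,1)$, so $s=3$.

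| Scenario | Quantity | $f=4$ | $f=8$ | $f=16$ |
|---|---|---|---|---|
| Rate change | $d(1/f)/d(0)$ | 1.98 | 1.41 | 1.19 |
| | bound $1/\eta(s/f)$ | 2.81 | 1.62 | 1.26 |
| Add user | $d(1/f)/d(0)$ | 1.42 | 1.20 | 1.10 |
| | bound $1/\eta(s/f)$ | 2.32 | 1.49 | 1.21 |

It was observed in [1] that tuning a static policy matters little at high frequencies. Proposition 1 quantifies this for every change. Since no agent beats $d(0)$, no policy improves on periodic measurement by more than the factor $1/\eta(s/f)$, to first order.

At low frequencies, bursts matter. For Rate change at $f=0.5$, the periodic ratio is about 250, whereas long bursts guarantee a ratio below 23.

## VII. Conclusion

For on-off models with bounded total rates, we have determined the worst-case information loss of periodic measurement and the worst-case first-order cost of a frequency budget. Both are approached by small speed changes of a symmetric channel. For larger models, a finite guarantee exists exactly when the transition graph has no shortcut.

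For those larger models our bound is not exact. We leave open whether $\mathcal R_G\le\mathcal R(2\Lambda/f)$ for every graph without shortcuts. Noisy measurements and guarantees at finite $\gamma$ also remain to be studied.

## References

[1] S. Lindståhl, A. Proutiere, and A. Johnsson, "Measurement-efficient dynamics change detection in on-off models for dynamic spectrum access," in *IFIP Networking*, 2025.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

[4] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, pp. 6917–6931, 2013.

[5] S. Lindståhl, A. Proutiere, and A. Johnsson, "Change point detection with adaptive measurement schedules for network performance verification," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 7, no. 3, pp. 1–30, 2023.

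[6] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223.

[7] Q. Liang and M. Liu, "Channel estimation for opportunistic spectrum access: Uniform and random sensing," arXiv:1005.2544.

[8] G. Kulldorff, *Contributions to the Theory of Estimation from Grouped and Partially Grouped Samples*. Almqvist & Wiksell, 1961.

[9] J.-R. Chazottes, C. Giardinà, and F. Redig, "Relative entropy and waiting times for continuous-time Markov processes," arXiv:math/0512386.

[10] F. A. Cisneros, N. Fakhri, and J. M. Horowitz, "Dissipative timescales from coarse-graining irreversibility," arXiv:2305.16197.

[11] M. T. Bauer, U. Seifert, and J. van der Meer, "Stroboscopic measurements in Markov networks: Exact generator reconstruction vs. thermodynamic inference," arXiv:2412.15642.

[12] M. Aznagulov, "The spectral cost of detecting nonequilibrium at finite temporal resolution," arXiv:2609.37205.

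## Appendix A: Proofs

### Proof of Proposition 1

Rescale time so that $\tau=1$, and write $I=I(1)$ and $I_c=1/d(0)$. Parametrize the rates as

$$(\lambda_0^0,\lambda_1^0)=\big((1-\mu)\ell,(1+\mu)\ell\big),\qquad(\lambda_0^\infty,\lambda_1^\infty)=\big((1-\xi)h,(1+\xi)h\big).$$

By relabeling the states, we may assume $\mu\ge0$. Fix the post-change model and a constant $0<\theta<\eta(s)$. We regard

$$F=I-\theta I_c$$

as a function of $(\xi,h)\in(-1,1)\times(0,s/2]$. We will show that its minimum is attained at $(\mu,\ell)$, where $F=0$. Letting $\theta\uparrow\eta(s)$ then gives (3).

*Step 1: formulas.* Put

$$u=1-e^{-2\ell},\quad v=1-e^{-2h},\quad J=\tfrac14(1-\mu^2)u,\quad J_c=\tfrac12(1-\mu^2)\ell,$$

$$A=\cosh^2h-\xi^2\sinh^2h=1+(1-\xi^2)\sinh^2h.$$

In the stationary post-change chain, the pairs $01$ and $10$ each have probability $J$, and the pairs $00$ and $11$ have probabilities $(1\pm\mu)/2-J$. By (2), we have $p^\infty_{01}p^\infty_{10}=e^{-2h}(A-1)$, while $p^\infty_{00}$ and $p^\infty_{11}$ equal $e^{-h}(\cosh h\pm\xi\sinh h)$. Hence, up to terms that do not depend on $(\xi,h)$,

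$$\begin{aligned}I&=h-\tfrac12\log A-J\log\frac{A-1}{A}-\mu\operatorname{artanh}(\xi\tanh h),\\ I_c&=h-J_c\log\big((1-\xi^2)h^2\big)-\mu\xi h.\end{aligned}\tag{9}$$

Define

$$U=(1-\xi^2)v-4J,\qquad Y=2(1-\xi^2)h-4J_c,\qquad Z=\xi-\mu.$$

The gradients of $I$ and $I_c$ are affine in $(J,\mu)$ and $(J_c,\mu)$ respectively, and they vanish when the two models coincide. Therefore

$$\nabla I=\frac U4\nabla\log\frac{A-1}A+Z\,\nabla\operatorname{artanh}(\xi\tanh h),\qquad \nabla I_c=\frac Y4\nabla\log\big((1-\xi^2)h^2\big)+Z\,\nabla(\xi h).$$

Explicitly,

$$\begin{aligned}2A\,\partial_\xi I&=-\frac{\xi U}{1-\xi^2}+Z\sinh2h,&\qquad2A\,\partial_hI&=U\coth h+2\xi Z,\\ 2\,\partial_\xi I_c&=-\frac{\xi Y}{1-\xi^2}+2hZ,&2\,\partial_hI_c&=Y/h+2\xi Z.\end{aligned}\tag{10}$$

Let $x\mapsto\rho x+\kappa$ be the line through $(2\ell,u)$ and $(2h,v)$, or the tangent to $1-e^{-x}$ if these points coincide. Then $e^{-s}\le\rho\le1$, and $\kappa\ge0$ by concavity. Moreover,

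$$U=\rho Y-\kappa(\xi+\mu)Z.\tag{11}$$

Set $c=\theta A$ and $\sigma=2h/\sinh2h=h(\coth h-\tanh h)<1$. We have $\theta<e^{-s}s/\sinh s\le\rho\sigma$. We also have $\theta<e^{-2h}$ and $A\le\cosh^2h<e^{2h}$. Consequently,

$$c<1,\qquad c<\rho\sigma A,\qquad\sigma A=h(\coth h-\xi^2\tanh h).\tag{12}$$

*Step 2: there is a minimizer with $\xi\ge0$.* By (9), $F$ differs by a bounded function from

$$-(J-\theta J_c)\log\big((1-\xi^2)h^2\big).$$

Here $J>\theta J_c$, because $u\ge2\ell e^{-2\ell}>2\ell\theta$. So $F\to\infty$ as $(1-\xi^2)h^2\to0$, and the minimum is attained. For $\xi\ge0$,

$$F(-\xi,h)-F(\xi,h)=2\mu\big[\operatorname{artanh}(\xi\tanh h)-\theta\xi h\big]\ge0,$$

since $\theta<\sigma\le(\tanh h)/h$.

From now on, $(\xi,h)$ is a minimizer with $\xi\ge0$. It satisfies $\partial_\xi F=0$ and $\partial_hF\le0$, with $\partial_hF=0$ unless $2h=s$.

*Step 3: at the minimizer, $\partial_hF$ has the sign of $Y$.* By (10) and (11), the equation $\partial_\xi F=0$ reads

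$$EZ=(\rho-c)\xi Y,\qquad E:=\kappa\xi(\xi+\mu)+(1-\xi^2)(\sinh2h-2ch)>0.\tag{13}$$

Similarly,

$$2A\,\partial_hF=(\rho\coth h-c/h)Y+\big[2(1-c)\xi-\kappa(\xi+\mu)\coth h\big]Z.$$

Eliminating $Z$ gives $2AE\,\partial_hF=HY$, where

$$\begin{aligned}H={}&(1-\xi^2)(\rho\coth h-c/h)(\sinh2h-2ch)\\&+c\kappa\xi(\xi+\mu)(\coth h-1/h)+2(\rho-c)(1-c)\xi^2.\end{aligned}$$

The middle term is nonnegative. By (12), $\rho\coth h-c/h>\rho\xi^2\tanh h$, and $\sinh2h-2ch\ge2h(1-c)>0$. Using $(1-\xi^2)h\tanh h=\sigma A-\sigma$, we obtain

$$H>2(1-c)\xi^2\big[(\rho\sigma A-c)+\rho(1-\sigma)\big]\ge0.$$

Thus either $Y=0$, or $Y<0$ and $2h=s$.

*Step 4: the second case is impossible.* In that case $\ell\le h$, so $0<-Y\le2h(\xi+\mu)Z$. Hence $Z>0$ and $-Y\le4hZ$. Equation (13) then forces $c>\rho$ and $E\le4h(c-\rho)$.

Since $h\coth h\le1+h^2/3$,

$$\sigma A=(1-\xi^2)h\coth h+\xi^2\sigma\le1+(1-\xi^2)h^2/3.$$

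With (12) and $\rho\le1$, this gives $E<\frac43(1-\xi^2)h^3$. On the other hand, the definition of $E$ gives

$$E\ge(1-\xi^2)(\sinh2h-2h)\ge\tfrac43(1-\xi^2)h^3,$$

a contradiction.

So $Y=0$, and then $Z=0$ by (13). This means $(\xi,h)=(\mu,\ell)$, which proves (3).

*Step 5: symmetric models.* For $\xi=\mu=0$, equations (10) and (11) give

$$\partial_hI=\rho\sigma\,\partial_hI_c,\qquad\partial_hI_c=1-\ell/h.$$

If $2h,2\ell\ge s'$, then $\rho\sigma\le e^{-s'}s'/\sinh s'=\eta(s')$. Both $I$ and $I_c$ vanish at $h=\ell$, and $I_c$ increases as $h$ moves away from $\ell$. Integrating gives $I\le\eta(s')I_c$. Sharpness follows by taking total rates $s$ and $s'\uparrow s$. □

### An information bound

The converse results use the following version of the standard change-of-measure argument [3].

**Lemma 1.** *Suppose $\alpha,\beta\ge0$ satisfy $D(p_i^0(\tau)\|p_i^\infty(\tau))\le\alpha\tau+\beta$ for all $i$ and $\tau$. Then $d_f\ge1/(\alpha+\beta f)$.*

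*Proof.* Take an $f$-limited family and write $W=\overline{\mathbb E}[t_N]$. It suffices to consider sequences $\gamma\to\infty$ along which $W=O(\log\gamma)$. Let $T=\log^2\gamma$. Some $\nu\in\{0,T,2T,\dots\}$ satisfies $\mathbb P_\infty(t_N>\nu)>0$ and

$$\mathbb P_\infty(t_N\le\nu+T\mid t_N>\nu)\le T/\gamma.$$

Otherwise we would have $\mathbb E_\infty[t_N]<T\sum_{n\ge0}(1-T/\gamma)^n=\gamma$.

Condition both $\mathbb P_\nu$ and $\mathbb P_\infty$ on $\{t_N>\nu\}$. They give the same joint law to the history $\mathcal F_{n_\nu}$ and the unobserved state at time $\nu$. By convexity of divergence, measurement $n_\nu+1$ has conditional divergence at most $\alpha(t_{n_\nu+1}-\nu)+\beta$. Each later measurement $n$ has conditional divergence at most $\alpha\tau_n+\beta$. By the chain rule, the divergence between the laws of the stopped histories is at most $\alpha W+\beta\overline{\mathbb E}[N]$.

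By Markov's inequality, the event $\{t_N\le\nu+T\}$ has conditional $\mathbb P_\nu$-probability at least $1-W/T$. Data processing therefore gives

$$\alpha W+\beta\overline{\mathbb E}[N]\ge(1-W/T)\log(\gamma/T)-\log2=(1-o(1))\log\gamma.$$

The claim follows from (1). □

### Proof of Proposition 2

The derivative $g'(x)$ has the sign of $1-e^{-2x}-x$, so $g$ increases up to $x^*$ and decreases afterwards. With $z=2x$, the second derivative has the sign of

$$2(1-e^{-z})-4z+z^2\coth(z/2).$$

This expression is at most $(2z-z^2+z^3/3)-4z+(2z+z^3/6)=z^2(z/2-1)$. Hence $g$ is concave on $[0,1]$, which contains $[0,x^*]$.

Let $ax+b$ be the tangent to $g$ at $x_0=\min\{s'/f,x^*\}$. Then $a\ge0$, and $b\ge g(0)=0$. The tangent lies above $g$ on $[0,x^*]$ by concavity, and beyond $x^*$ because $g$ decreases there. Also $as'/f+b=g(x_0)$, since either $x_0=s'/f$ or $a=0$.

By symmetry and Proposition 1, for both states $i$,

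$$D\big(p_i^0(\tau)\|p_i^\infty(\tau)\big)=I(\tau)\le\frac{g(s'\tau)}{s'd(0)}\le\frac{as'\tau+b}{s'd(0)}.$$

Lemma 1 gives $d_f\ge s'd(0)/(as'+bf)=\mathcal R(s'/f)\,d(0)$. □

### Proof of Proposition 3

The window bound after (5) gives the second condition in (1). For the first, consider the mixture of Shiryaev–Roberts statistics

$$\Sigma_n=\sum_{m\le\log\gamma}2^{-m}\sum_{l=1}^n\prod_{r=l}^nL_r^{(m)}.$$

Under $\mathbb P_\infty$, the process $\Sigma_n-n$ is a supermartingale, and $\Sigma_N\ge f\gamma$ whenever $N<\infty$. Optional stopping and Fatou's lemma give $\mathbb E_\infty[N]\ge f\gamma$. Since $t_n\ge n/f$, we get $\mathbb E_\infty[t_N]\ge\gamma$.

For the delay, let $\Gamma_m$ be the mean of $\sum_r\log L_r^{(m)}$ over one frame of the stationary post-change chain. It is continuous in $Q^{(m)}$, and at $Q^{(m)}=Q^0$ it equals

$$\Gamma=(k-1)I(\tau)+I\big(k/f-(k-1)\tau\big)>0.$$

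Given $\delta\in(0,1)$, fix $m$ with $\Gamma_m\ge(1-\delta)\Gamma$, and let $\log\gamma\ge m$.

Sum $\log L_r^{(m)}$ over the frames that begin at or after $\nu$. The frame sums are bounded, and the states at frame boundaries form an irreducible finite chain. By the Poisson equation for this chain, the sum over $b$ frames equals $b\Gamma_m$ plus a martingale plus a bounded term. By optional stopping, the mean number of frames needed to reach $\log(2^mf\gamma)$ is at most $\Gamma_m^{-1}\log\gamma+O(1)$, uniformly in the starting state.

The statistic $S_n^{(m)}$ dominates this sum, and the first such frame begins within time $k/f$ of $\nu$. Letting $\delta\to0$ gives

$$\limsup_{\gamma\to\infty}\overline{\mathbb E}[t_N]/\log\gamma\le k/(f\Gamma).$$

Finally, $\Gamma\ge(k-1)I(\tau)$, and $\Gamma=kI(\tau)$ when $\tau=1/f$. The bound on $d_f$ follows by letting $k\to\infty$. □

### Proof of Proposition 4

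Take $\tau=\min\{1/f,x^*/s\}$. Proposition 1 gives

$$\frac{d(\tau)}{f\tau}\le\frac{s/f}{g(s\tau)}\,d(0)=\mathcal R(s/f)\,d(0).$$

Proposition 3 now gives the upper bound and the claims about schedules. For the lower bound, apply Proposition 2 to symmetric models with total rates $s$ and $s'$, and let $s'\uparrow s$. □

### Proof of Proposition 5

*Step 1: facts about $\phi$.* The function $\phi$ is nonnegative and homogeneous of degree one, and it is subadditive by the log-sum inequality. From $\phi(a,b)=\int_0^{b-a}\frac{r\,dr}{a+r}$, we get

$$\phi(a,b)\ge\tfrac12(a-b)^2\quad(a,b\le1),\qquad\phi(1,1-\zeta)=\int_0^\zeta\frac{r\,dr}{1-r}\le\frac{\zeta^2}{2(1-|\zeta|)}\quad(|\zeta|<1).\tag{14}$$

Direct expansion gives

$$\phi(aK,b\tilde K)=K\phi(a,b)+a\phi(K,\tilde K)-(b-a)(K-\tilde K).\tag{15}$$

Taking $K=1$ and $\tilde K=1-\zeta$ yields

$$(b-a)\zeta\le\phi(a,b)+a\phi(1,1-\zeta).\tag{16}$$

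*Step 2: uniformization.* Let $\epsilon=\Lambda\tau$. We may assume $\epsilon\le1$, since (7) is otherwise trivial. Put

$$\pi=\pi^0,\qquad M=\mathrm{Id}+Q^0/\Lambda,\qquad\tilde M=\mathrm{Id}+Q^\infty/\Lambda,\qquad w_n=e^{-\epsilon}\epsilon^n/n!.$$

Then $p^0(\tau)=\sum_nw_nM^n$, and likewise $p^\infty(\tau)=\sum_nw_n\tilde M^n$. Define

$$\Phi_i=\sum_{j:(i,j)\in\mathcal E}\phi(M_{ij},\tilde M_{ij}),\qquad\Phi=\sum_i\pi_i\Phi_i=\frac1{\Lambda d(0)}.$$

We must show that $I(\tau)/\epsilon\ge(1-2\epsilon-4\epsilon^2)\Phi$.

Fix an edge $(i,j)$. Since it is not a shortcut, every walk from $i$ to $j$ uses it. Let $C_{ij}^{(l)}$ be the probability that the $M$-chain started at $i$ is at $i$ after $l$ steps and has not used this edge. Splitting walks at their first use of the edge gives

$$p_{ij}^0(\tau)=\epsilon M_{ij}K_{ij},\qquad K_{ij}=\sum_{n\ge0}w_nK_{ij}^{(n)},\qquad K_{ij}^{(n)}=\frac1{n+1}\sum_{l=0}^nC_{ij}^{(l)}\,(M^{n-l})_{jj}.$$

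Here $0\le K^{(n)}_{ij}\le1$, $K^{(0)}_{ij}=1$ and $K_{ij}^{(1)}=(M_{ii}+M_{jj})/2$. The same representation holds for $p^\infty_{ij}(\tau)$, with tildes. Set

$$z^{(n)}=K^{(n)}-\tilde K^{(n)},\qquad y_i^{(n)}=(M^n)_{ii}-(\tilde M^n)_{ii},\qquad y=y^{(1)}.$$

*Step 3: norm bounds.* For functions on states, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\pi)$. For functions on edges, let $\|z\|_{\mathcal E}^2=\sum_{\mathcal E}\pi_iM_{ij}z_{ij}^2$.

Let $\delta_i$ be the total variation distance between the $i$-th rows of $M$ and $\tilde M$. It is attained on a set that does not contain $i$. Subadditivity and (14) therefore give $\delta_i^2\le2\Phi_i$.

Replacing one transition at a time shows that the laws of the two $l$-step paths from $i$ are within total variation distance $T_l(i)=\sum_{r<l}(M^r\delta)_i$. As $M$ is a contraction on $L^2(\pi)$, we have $\|T_l\|\le l\sqrt{2\Phi}$. Moreover,

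$$|y_i^{(n)}|\le T_n(i),\qquad|z_{ij}^{(n)}|\le\frac1{n+1}\sum_{l=0}^n\big[T_l(i)+T_{n-l}(j)\big].$$

Both marginals of the edge weights $\pi_iM_{ij}$ are bounded by $\pi$. Therefore

$$\|y^{(n)}\|\le n\sqrt{2\Phi},\qquad\|z^{(n)}\|_{\mathcal E}\le n\sqrt{2\Phi}.\tag{17}$$

*Step 4: cross terms.* Let $B_n=\sum_{\mathcal E}\pi_i(\tilde M_{ij}-M_{ij})z_{ij}^{(n)}$. Apply (16) with $\zeta=z_{ij}^{(n)}/(n+1)$, followed by (14) and (17). For $n\ge1$ this gives

$$B_n\le(n+1)\Phi+\frac{\|z^{(n)}\|_{\mathcal E}^2}{2n}\le(2n+1)\Phi.\tag{18}$$

For $n=1$ we need a sharper bound. Let $a_j=1-M_{jj}$ and $\tilde a_j=1-\tilde M_{jj}$. Both lie in $(0,1]$, and $y_j=\tilde a_j-a_j$. Since $z_{ij}^{(1)}=(y_i+y_j)/2$,

$$2B_1=\|y\|^2+\sum_{\mathcal E}\pi_i(\tilde M_{ij}-M_{ij})y_j\le\|y\|^2+\Phi+\sum_j\pi_ja_j\,\phi(1,1-y_j).$$

The inequality uses (16) and the balance equation $\sum_{i\ne j}\pi_iM_{ij}=\pi_ja_j$.

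For $r$ between $0$ and $y_j$, we have $0<a_j+r\le1$, and hence $a_j(a_j+r)\le a_j\le1-r$. It follows that

$$a_j\,\phi(1,1-y_j)=\int_0^{y_j}\frac{a_jr\,dr}{1-r}\le\int_0^{y_j}\frac{r\,dr}{a_j+r}=\phi(a_j,\tilde a_j)\le\Phi_j.$$

Thus

$$B_1\le\tfrac12\|y\|^2+\Phi.\tag{19}$$

*Step 5: summation.* We have $I(\tau)=\sum_{i,j}\pi_i\,\phi(p_{ij}^0(\tau),p_{ij}^\infty(\tau))$, and all terms are nonnegative. We keep only the edge terms and the diagonal terms. By (15) and $K_{ij}\ge w_0$, the edge terms sum to at least

$$\epsilon\Big[w_0\Phi-\sum_{n\ge1}w_nB_n\Big].$$

Let $\bar y=\sum_nw_ny^{(n)}$. By (14) and (17), the diagonal terms sum to at least

$$\tfrac12\|\bar y\|^2\ge\epsilon\langle\bar y,y\rangle-\tfrac{\epsilon^2}2\|y\|^2\ge\epsilon\Big[\big(w_1-\tfrac\epsilon2\big)\|y\|^2-\sum_{n\ge2}2nw_n\Phi\Big].$$

Add these bounds and use (18) and (19). After division by $\epsilon$, the coefficient of $\|y\|^2$ is $-(\epsilon-w_1)/2\le0$. Since $\|y\|^2\le2\Phi$,

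$$\frac{I(\tau)}{\epsilon\Phi}\ge w_0-\epsilon-\sum_{n\ge2}(4n+1)w_n=(2+5\epsilon)e^{-\epsilon}-1-5\epsilon.$$

Finally, $e^{-\epsilon}\ge1-\epsilon+\epsilon^2/2-\epsilon^3/6$, so the right side is at least $1-2\epsilon-4\epsilon^2+\epsilon^3(13-5\epsilon)/6$. This proves (7). □

### Proof of Proposition 6

Suppose first that $G$ has no shortcut. Apply Propositions 3 and 5 with $\Lambda\tau=\min\{y,1/6\}$. This gives (8).

For $y\le1/6$, the bound $\mathcal R(2y)\ge1+2y$ yields

$$\mathcal R_G/\mathcal R(2y)\le(1-8y^2-8y^3)^{-1}\le27/20.$$

For $y\ge1/6$, the bound $\mathcal R(2y)\ge2y/g(x^*)$ yields $\mathcal R_G/\mathcal R(2y)\le27g(x^*)/5<7/4$.

Now suppose that $G$ has a shortcut. Fix any admissible $Q^0$, and obtain $Q^\infty$ by multiplying the rate of that edge by $\zeta\in(0,1)$. Then $d(0)\to0$ as $\zeta\to0$.

The other edges form a strongly connected graph, and their rates do not depend on $\zeta$. So there is a constant $c\in(0,1)$, independent of $\zeta$, such that $p_{ij}^\infty(\tau)\ge c\,\tau^{|\mathcal S|}$ for all $i,j$ and all $\tau\le1$. Also $p_{ii}^\infty(\tau)\ge e^{-\Lambda\tau}$ and $1-p_{ii}^0(\tau)\le\Lambda\tau$. For $\tau\le1$, it follows that

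$$D\big(p_i^0(\tau)\|p_i^\infty(\tau)\big)\le\Lambda\tau+\Lambda\tau\log\frac1{c\,\tau^{|\mathcal S|}},$$

which is bounded. For $\tau\ge1$, the Chapman–Kolmogorov equation gives $p_{ij}^\infty(\tau)\ge c$, so the divergence is at most $\log(1/c)$.

Lemma 1 therefore applies with $\alpha=0$ and a constant $\beta$ independent of $\zeta$. Hence $d_f\ge1/(\beta f)$ while $d(0)\to0$, so $\mathcal R_G=\infty$. □
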